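# Tight Generalization Bounds for the Sample-based Margin in Absent Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Absent multiple kernel learning (AMKL) maximizes a sample-based margin, in which the score of a sample is divided by the norm of the weights on its observed channels. The generalization bound of Liu et al. for AMKL, like the sharp margin bounds proved since, divides by the norm of all the weights instead. This can shrink the margin by a factor exponential in the number of channels. This paper determines the generalization error in terms of the sample-based margin itself. We introduce a combinatorial parameter of the missing matrix, its chain complexity, and prove a fast-rate bound that depends on the missingness only through this parameter. No assumption is made on why channels are absent. For every family of missing patterns, we prove a lower bound that matches up to an absolute constant, jointly in the sample size, the margin, the empirical margin error and the confidence. Up to constants, the single-pattern case of the upper bound contains the bound of Liu et al. and the optimal bounds of Larsen and Schalburg.

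**Index Terms**—absent data learning, multiple kernel learning, sample-based margin, generalization bounds

## 1 Introduction

Multiple kernel learning (MKL) builds one classifier from $m$ channels of data, each with its own kernel. In many applications a sample comes with only some of these channels. Building on Chechik et al. [2], Liu et al. [1] proposed to measure the margin of each sample in the space of its observed channels, and gave three algorithms for maximizing these margins. They also proved a generalization bound of order $\sqrt{\ln m/(\rho^2n)}$ for $n$ samples at margin $\rho$ [1, Theorem 2].

That bound does not measure the sample-based margin. It constrains the total norm of the weights, so every sample pays for the channels it lacks. Its leading order is unaffected by the missing matrix, and its rate stays at $n^{-1/2}$ even when the data are separated. Optimal fast rates are now known for halfspaces and voting classifiers [7], [8], but they also use one normalizer for all samples. We know of no earlier generalization bound for the sample-based margin of [1]. The difficulty is that the denominator depends on both the classifier and the sample, and may range over arbitrarily many scales.

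The contributions of this paper are the following.

- We define the *chain complexity* $W$ of a missing matrix and prove a bound for the sample-based margin in terms of it (Theorem 1). The bound uses the observed matrix, holds for all weights, biases and margins at once, and allows the absence to depend on the features and the label.
- We prove a matching lower bound for *every* family of missing patterns and all margins below an absolute constant (Theorem 2). It holds even when the absence is independent of the data.
- We evaluate $W$ for common kinds of absence. For instance, if up to $q$ channels may be absent, the complexity at margin $\rho$ has exact order $\rho^{-2}\big(q+\ln(e+m\rho^2)\big)$.

The closest results are those of [1], [7], [8], and ours differ from them in three ways. (1) Our margin is at least as large as theirs on every correctly classified sample, and can be exponentially larger. (2) The price of this larger margin is identified up to a constant for each family of patterns. (3) Their upper bounds follow from ours, up to constants, by filling the absent channels with zeros.

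## 2 Related Work

### 2.1 The Sample-based Margin

Channel $p\in[m]=\{1,\dots,m\}$ has a feature map $\phi_p$ into a separable Hilbert space, with $\|\phi_p(\mathbf x)\|\le1$. An example is a triple $z=(\mathbf x,s,y)$, where $y\in\{\pm1\}$ and the nonempty *pattern* $s\subseteq[m]$ lists the observed channels. The training examples $z_1,\dots,z_n$ are i.i.d. from an arbitrary distribution. Their patterns are the rows of the missing matrix $\mathbf s\in\{0,1\}^{n\times m}$.

For a classifier $h=(\boldsymbol\omega_1,\dots,\boldsymbol\omega_m,b)$ and $D\subseteq[m]$, put

$$f_h(z)=\sum_{p\in s}\langle\boldsymbol\omega_p,\phi_p(\mathbf x)\rangle+b,\qquad a_h(D)=\sum_{p\in D}\|\boldsymbol\omega_p\|,\qquad g_h(z)=\frac{yf_h(z)}{a_h(s)}.\tag{1}$$

The ratio $g_h$ is the sample-based margin of [1, Eq. (6)]. When $a_h(s)=0$, we set $g_h=+\infty$ if $yf_h>0$ and $g_h=-\infty$ otherwise. Thus $g_h(z)\le t$ always means $yf_h(z)\le t\,a_h(s)$. The error and the empirical margin error are

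$$R(h)=\Pr\big(yf_h(z)\le0\big),\qquad \hat R^\rho(h)=\frac1n\#\{i:g_h(z_i)\le\rho\}.$$

We call $yf_h(z)/a_h([m])$ the *global margin*. The letters $C,c$ denote positive absolute constants that may change between occurrences. As usual, all events considered are assumed measurable.

### 2.2 Margin Bounds for Multiple Kernel Learning

Liu et al. [1] consider scores $\sum_{p\in s}\gamma_p\langle\mathbf w_p,\phi_p(\mathbf x)\rangle$, where $\boldsymbol\gamma$ lies in the simplex, $\frac12\sum_p\gamma_p\|\mathbf w_p\|^2\le\mu$ and $\|\phi_p\|^2\le B$. With probability $1-3\delta$, the error exceeds the fraction of samples with signed score at most $\rho$ by no more than

$$\max_p\frac{2\sqrt{2\mu B}}{n\rho}\sqrt{\sum_i s(i,p)}+\frac{16}{\rho}\sqrt{\frac{\mu B\ln((m+1)/\delta)}{n}}+3\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{2}$$

Their proof follows [4], and the rate is that of Cortes et al. [3]. The bounds of [5], [6] refine it using the traces and spectra of the kernel matrices. Those refinements can be smaller on particular data, and we do not try to recover them.

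Larsen and Schalburg [7], [8] proved that the gap at empirical margin error $\hat R$ is at most

$$C\left(\sqrt{\frac{\hat R\,\big(d\ln(e/\hat R)+\ln(1/\delta)\big)}{n}}+\frac{d\ln(e+n/d)+\ln(1/\delta)}{n}\right).\tag{3}$$

Here $d=\rho^{-2}$ for halfspaces and $d=\rho^{-2}\ln m$ for votes over $m$ base classifiers. These bounds match the lower bounds of [9], [10]. Høgsgaard [11] extended the case $\hat R=0$ to base classes of finite VC dimension. All of these results concern the global margin.

## 3 The Chain Complexity of a Missing Matrix

### 3.1 Definition

A *chain* in a family $\mathcal S$ of patterns is a sequence $s_1,\dots,s_T\in\mathcal S$ whose *blocks*

$$D_j=s_j\setminus(s_1\cup\dots\cup s_{j-1})$$

are all nonempty. For $N>0$, the *chain complexity* of $\mathcal S$ is

$$W_{\mathcal S}(N)=\max_{\text{chains in }\mathcal S}\ \sum_j N\ln\Big(e+\frac{|D_j|}{N}\Big).\tag{4}$$

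For a missing matrix or a list of examples, $W$ refers to the family of patterns that occur in it.

The length $T(\mathcal S)$ of a longest chain is known as the Grundy covering number [12], and is closely related to uniquely restricted matchings [13]. Eq. (4) is a weighted version of it.

**Lemma 1.**

*(i) $W_{\mathcal S}(N)$ is continuous and nondecreasing in $N$, and $W_{\mathcal S}(N)/N$ is nonincreasing.*

*(ii) $W_{\mathcal S}\le W_{\mathcal S\cup\mathcal S'}\le W_{\mathcal S}+W_{\mathcal S'}$.*

*(iii) With $T=T(\mathcal S)$, we have $NT\le W_{\mathcal S}(N)\le NT\ln\big(e+m/(NT)\big)$. Moreover, $T(\mathbf s)\le\operatorname{rank}\mathbf s$.*

*Proof.* Part (i) holds for each summand of Eq. (4). For (ii), split a chain in $\mathcal S\cup\mathcal S'$ into a subsequence in $\mathcal S$ and one in $\mathcal S'$. Each is a chain, and its blocks contain the original ones. The bounds in (iii) follow from $\ln(e+x)\ge1$, Jensen's inequality and the monotonicity of $t\ln(e+m/t)$. Finally, choosing one channel from each block gives a triangular submatrix with unit diagonal. ∎

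### 3.2 Chains and the Sample-based Margin

Consider a list of patterns $s_1,\dots,s_k$ and an ordering of $[k]$. Let $D_i$ consist of the channels that lie in $s_i$ and in no earlier pattern. The nonempty sets $D_i$ are the blocks of a chain, and they partition $\bigcup_i s_i$.

**Lemma 2.**

*(i) If the ordering is by nondecreasing $a_h(s_i)$, then $a_h(D_j)\le a_h(s_i)$ whenever $s_i\cap D_j\ne\emptyset$.*

*(ii) Two orderings with the same vector $(|D_1|,\dots,|D_k|)$ have the same sets $D_1,\dots,D_k$.*

*Proof.* (i) If $s_i$ meets $D_j$, then $i$ is not earlier than $j$. Hence $a_h(D_j)\le a_h(s_j)\le a_h(s_i)$.

(ii) Let the sets $D'_i$ come from the second ordering, and use induction along the first. Suppose $D'_l=D_l$ for all $l$ before $i$. Then $D'_i\subseteq s_i$ is disjoint from these sets, so $D_i'\subseteq D_i$. The sizes agree, so $D'_i=D_i$. ∎

By part (i), every classifier splits into ordinary MKL classifiers, one per block, and no sample meets a block heavier than its own denominator. By part (ii), this splitting can be described without describing the ordering, which would cost an extra $T\ln T$.

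## 4 Generalization Analysis

### 4.1 The Upper Bound

For a margin $\rho$, a confidence parameter $\delta$ and an error level $r\in(0,1]$, define

$$\Psi_{\mathcal S}(r)=W_{\mathcal S}\Big(\frac{\ln(e/r)}{\rho^2}\Big)+\ln\frac1\delta.\tag{5}$$

**Theorem 1.** *For every distribution and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all classifiers $h$ and all $\rho,r\in(0,1]$ with $\hat R^\rho(h)\le r$,*

$$R(h)-\hat R^\rho(h)\le C\left(\sqrt{\frac{r\,\Psi_{\mathbf s}(r)}{n}}+\frac{\Psi_{\mathbf s}(r)}{n}\right),\tag{6}$$

*where $\mathbf s$ is the missing matrix of the training sample.*

The proof is given in Appendix B. Since the bound is uniform in $h$, it applies to all three algorithms of [1].

**Corollary 1.** *On the same event, $R(h)-\hat R^\rho(h)$ is bounded by Eq. (3) with $\hat R=\hat R^\rho(h)$ and $d=W_{\mathbf s}(\rho^{-2})$. In particular, it is at most $C\sqrt{(d+\ln(1/\delta))/n}$.*

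*Proof.* Both claims are trivial unless $d+\ln(1/\delta)\le n$. Take $r=\max(\hat R,d/n)$. By Lemma 1(i),

$$\Psi_{\mathbf s}(r)\le\Psi':=d\ln(e/r)+\ln(1/\delta)\le d\ln(en/d)+\ln(1/\delta).$$

If $r=\hat R$, this gives Eq. (3). If $r=d/n$, use also $\sqrt{r\Psi'/n}\le\Psi'/n$. The last claim follows from $x\ln(e/x)\le1$ and $x\ln(e+1/x)\le C\sqrt x$ on $(0,1]$. ∎

**Earlier bounds as special cases.** Replace each absent feature by zero and declare all channels observed. This is an instance of our model with the single pattern $[m]$. The scores are unchanged, $g_h$ becomes the global margin, and $d=\rho^{-2}\ln(e+m\rho^2)$. Taking $m=1$ gives [7], and taking scalar channels gives [8].

For the class of [1], divide the features by $\sqrt B$ and set $\boldsymbol\omega_p=\sqrt B\gamma_p\mathbf w_p$. By the Cauchy–Schwarz inequality, $a_h([m])\le\sqrt{2\mu B}$. Corollary 1 at margin $\rho/\sqrt{2\mu B}$ then gives Eq. (2) up to a constant, and adds the fast rate. (If this margin exceeds 1, the empirical margin error in [1] is 1 and there is nothing to prove.) A union bound allows the better of the global and sample-based versions to be chosen after training.

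### 4.2 The Lower Bound

Fix a nonempty family $\mathcal S$ of patterns and suppose $n\ge\Psi_{\mathcal S}(1)$. By Lemma 1, there is a unique $r^*\in(0,1]$ with $nr^*=\Psi_{\mathcal S}(r^*)$.

**Theorem 2.** *Let $0<\rho\le1/100$, $0<\delta\le1/2$, $\tau\in[0,1]$ and $n\ge\Psi_{\mathcal S}(1)$, and put $r=\max(\tau,r^*)$. There are feature maps and a distribution whose pattern lies in $\mathcal S$ and is independent of $(\mathbf x,y)$, with the following property. With probability at least $\delta$, some classifier $h$ with $b=0$ satisfies*

$$\hat R^\rho(h)\le\tau\qquad\text{and}\qquad R(h)-\hat R^\rho(h)\ge c\sqrt{\frac{r\,\Psi_{\mathcal S}(r)}{n}}.\tag{7}$$

The proof is given in Appendix C. For patterns in $\mathcal S$ we have $\Psi_{\mathbf s}(r)\le\Psi_{\mathcal S}(r)\le nr$, so Theorem 1 bounds the same gap by $2C\sqrt{r\Psi_{\mathcal S}(r)/n}$. The two theorems therefore determine the worst-case gap up to a constant that depends on none of $\mathcal S,m,n,\rho,\tau,\delta$.

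The same construction shows that every learning algorithm needs a sample size proportional to $W_{\mathcal S}(\rho^{-2})$; see the end of Appendix C.

## 5 Results for Typical Missing Patterns

### 5.1 Structured Absence

**TABLE 1: The complexity $d=W_{\mathcal S}(\rho^{-2})$, up to absolute constants.**

| Family of patterns | Order of $d$ |
|---|---|
| No absence | $\rho^{-2}\ln(e+m\rho^2)$ |
| Dropout: the first $j$ of $T$ groups of sizes $m_1,\dots,m_T$ are observed | $\rho^{-2}\sum_j\ln(e+m_j\rho^2)$ |
| Any set of at most $q<m$ channels is absent | $\rho^{-2}\big(q+\ln(e+m\rho^2)\big)$ |
| All nonempty patterns | $\rho^{-2}m$ |

In the second row, every block is a union of groups and $\ln(e+x)$ is subadditive, so it is best to add one group at a time. In the third row, the first block leaves at most $q$ channels, which can be added one at a time. The last row is the case $q=m-1$. By Theorem 2, the logarithmic dependence on $m$ in Eq. (2) cannot hold for the sample-based margin under arbitrary absence.

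### 5.2 Random Absence

In the experiments of [1], each sample observes a uniformly random set of $k=\pi m$ channels. The chains in the observed matrix can then be far shorter than the longest chain among all possible patterns.

**Corollary 2.** *In this model, let $t=\lceil(2/\pi)\ln(mn/\delta)\rceil$. With probability at least $1-2\delta$, Corollary 1 holds with $d=t\rho^{-2}\ln(e+k\rho^2)$.*

*Proof.* A chain of length $t+1$ gives $t+1$ distinct rows and $t+1$ distinct channels such that the $j$-th row lacks the last $t+1-j$ of these channels. A row lacks $l$ given channels with probability at most $(1-\pi)^l$. Hence such a chain exists with probability at most $(mn)^{t+1}(1-\pi)^{t(t+1)/2}\le\delta$. Every block has at most $k$ channels, and Eq. (3) is increasing in $d$. ∎

We do not claim that the logarithms are optimal for this particular law. Theorem 2 concerns the worst law on a given family of patterns.

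### 5.3 Comparison with the Global Margin

Take scalar channels, uniform labels, and a pattern uniform among $[1],[2],\dots,[m]$. On pattern $[j]$, let $\phi_j=y$ and let $\phi_1=\dots=\phi_{j-1}$ be an independent random sign. The weights $\omega_p=3^p$ have sample-based margin above $1/3$ everywhere. Corollary 1 therefore applies with $\hat R=0$ and $d\le10m$.

Now suppose that weights with $\sum_p|\omega_p|=1$ have global margin at least $\theta>0$ everywhere. By symmetry we may take $b=0$. The partial sums $S_j=\sum_{p\le j}\omega_p$ satisfy $\omega_j\ge|S_{j-1}|+\theta$, so $S_j\ge2S_{j-1}+\theta$. Hence $\theta\le1/(2^m-1)$, and the factor $\theta^{-2}$ in the global-margin bounds is at least of order $4^m$.

## 6 Conclusion

The generalization error of classifiers with a large sample-based margin is governed by the chain complexity of the missing matrix, and the resulting bound is optimal for every family of patterns. We have not optimized the absolute constants. It remains to find the exact rate for each fixed law of the patterns, and to treat the Euclidean normalization used for individual features in [2].

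# Appendix

## A Summary

Appendix B proves Theorem 1, and Appendix C proves Theorem 2.

Several devices are borrowed. Within a block we use Maurey's sampling method, as in [14], [15], together with the Gaussian perturbation of PAC-Bayesian margin analysis [16]. The passage to a random subsample is Dudley's [17]. Chaining has recently been adapted to a fixed scale and to partial concepts in [18], [19]. Our update rule (12) addresses the same obstacle as [19] by a different construction. The lower bound places errors on under-sampled points, as in [9], [10], and uses an embedding of Kashin type [23].

Besides textbook inequalities, we use three published facts.

**(F1)** [20, Theorem 3.1.1] Let $\sigma$ be uniform on $\{0,1\}^n$ and let $\mathcal E\subseteq\{0,1\}^n$ be nonempty. Put $\chi(\sigma)=\min_{\sigma',\sigma''\in\mathcal E}\#\{i:\sigma_i\notin\{\sigma'_i,\sigma''_i\}\}$. Then $\mathbb E\,2^{\chi}\le\Pr(\mathcal E)^{-2}$.

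**(F2)** [21] If $X\sim\mathrm{Bin}(n,\nu)$, $\nu,\epsilon\in(0,1/2]$ and $\epsilon^2n\nu\ge3$, then $\Pr\big(X\le(1-\epsilon)n\nu\big)\ge e^{-9\epsilon^2n\nu}$.

**(F3)** [22] Distinct coordinates $X_1,\dots,X_U$ of a multinomial vector satisfy $\Pr(\text{all }X_v>t)\le\prod_v\Pr(X_v>t)$.

## B Proof of Theorem 1

### B.1 Guessing a Level Set of the Margin

In B.1 and B.2, fix $\rho\in(0,1]$ and $L\ge1$, and put $N_0=L/\rho^2$.

**Lemma 3.** *Let $Z=(z_1,\dots,z_k)$ satisfy $W_Z(N_0)\le dL$. Let $t\in[0,1]$, $\alpha\in(0,1]$ and $\Lambda=L+\ln(1+k/d)$. There is a random set $A\subseteq[k]$, whose law does not depend on $h$, such that for every $h$,*

$$\{i:g_h(z_i)\le t-\alpha\rho\}\subseteq A\subseteq\{i:g_h(z_i)\le t+\alpha\rho\}\tag{8}$$

*with probability at least $\exp(-C\alpha^{-2}d\Lambda)$.*

*Proof.* By Lemma 1(iii), $d\ge1$. Put $\gamma=\alpha\rho$, $N=\lceil200\Lambda/\gamma^2\rceil\ge N_0$ and $\eta=d/(d+k)$. Then

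$$\eta^d(1-\eta)^k\ge e^{-d\Lambda}.\tag{9}$$

Let $V_p$ be the span of the vectors $\phi_p(\mathbf x_i)$ with $p\in s_i$. Generate $A$ in five stages.

1. Independently for each $i\in[k]$, draw a size. It is $0$ with probability $1-\eta$, and $l\ge1$ with probability $\eta/(l(l+1))$. If no ordering of $[k]$ gives these sizes, output $\emptyset$. Otherwise take the sets $D_i$, which are unique by Lemma 2(ii), and let $I=\{j:D_j\neq\emptyset\}$.
2. For each $j\in I$, choose nonnegative integers $(n_p)_{p\in D_j}$ with sum $N$, uniformly among all such vectors.
3. Draw independent standard Gaussian vectors $v_p\in V_p$.
4. For $(\beta,b)\in\mathbb R^I\times\mathbb R$, define
$$F_i(\beta,b)=y_ib+\sum_{j\in I}\beta_j\sum_{p\in D_j\cap s_i}\big(\sqrt{n_p}\,y_i\langle v_p,\phi_p(\mathbf x_i)\rangle-t\,n_p\big).$$
Choose uniformly one of the distinct sets $\{i:F_i(\beta,b)\le0\}$.
5. Flip the membership of each index independently with probability $\eta$.

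Fix $h$ and write $a=a_h$. Order the indices by nondecreasing $a(s_i)$, and let $(D_j)_{j\in I}$ be the resulting blocks. The hypothesis gives

$$|I|\le\sum_{j\in I}\ln\Big(e+\frac{|D_j|}{N_0}\Big)\le\rho^2d.\tag{10}$$

*An auxiliary experiment.* We first show that good outcomes of stages 2 and 3 exist. Let $u_p$ be the projection of $\boldsymbol\omega_p/\|\boldsymbol\omega_p\|$ onto $V_p$, with $u_p=0$ if $\boldsymbol\omega_p=0$. From each block $D_j$, draw $N$ channels independently with probabilities $\|\boldsymbol\omega_p\|/a(D_j)$, or uniformly if $a(D_j)=0$. Let $n_p$ count the draws of $p$, and then draw $v_p\sim\mathcal N(\sqrt{n_p}\,u_p,\mathrm{Id})$ independently. Use $\beta_j=a(D_j)/N$ and the bias $b$ of $h$.

Fix $i$. The vector $\sqrt{n_p}\,v_p$ has the law of a sum of $n_p$ independent $\mathcal N(u_p,\mathrm{Id})$ vectors. Hence $F_i-y_ib$ has the law of $\sum_j\beta_j\sum_{l=1}^NX_{jl}$ with independent $X_{jl}$. Here $X_{jl}=0$ if the drawn channel $p$ is outside $s_i$. Otherwise, given $p$, it is Gaussian with mean $y_i\langle u_p,\phi_p(\mathbf x_i)\rangle-t\in[-2,2]$ and variance at most 1. In particular,

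$$\mathbb EF_i=y_if_h(z_i)-t\,a(s_i).$$

Call $i$ *accurate* if $|F_i-\mathbb EF_i|\le\gamma a(s_i)$. If $a(s_i)=0$, then by Lemma 2(i) every block meeting $s_i$ has $\beta_j=0$, so $i$ is accurate.

Suppose $a(s_i)>0$. Only blocks with $a(s_i\cap D_j)>0$ contribute to $F_i$. For these, put $q_j=a(s_i\cap D_j)/a(D_j)$. For $|\theta|\le1$ we have $e^{\theta x}-1-\theta x\le\theta^2(e^{|x|}-1-|x|)$. A standard normal $\zeta$ satisfies $\mathbb Ee^{2+|\zeta|}\le2e^{5/2}\le25$. Therefore

$$\mathbb Ee^{\theta(X_{jl}-\mathbb EX_{jl})}\le e^{25\theta^2q_j}\qquad(|\theta|\le1).$$

By Lemma 2(i), we may apply this with $\theta a(D_j)/a(s_i)$ in place of $\theta$. Using that lemma once more,

$$\mathbb E\exp\Big(\theta N\frac{F_i-\mathbb EF_i}{a(s_i)}\Big)\le\exp\Big(25N\theta^2\sum_j\frac{a(D_j)\,a(s_i\cap D_j)}{a(s_i)^2}\Big)\le e^{25N\theta^2}.$$

With $\theta=\pm\gamma/50$, the index $i$ is inaccurate with probability at most $2e^{-N\gamma^2/100}\le2e^{-2\Lambda}\le d/(2k)$.

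By Markov's inequality, with probability at least $1/2$ there are at most $d$ inaccurate indices. Fix counts $(n_p)$ for which this event has conditional probability at least $1/2$, and let $\mathcal G$ be the corresponding set of vectors $(v_p)$. At an accurate index, $g_h(z_i)\le t-\gamma$ implies $F_i\le0$, and $g_h(z_i)>t+\gamma$ implies $F_i>0$. So on $\mathcal G$, at most $d$ flips turn $\{i:F_i\le0\}$ into a set satisfying Eq. (8).

*The probability of a correct guess.* We treat the five stages in turn.

1. Since $N_0\ge1$, concavity gives $\sum_j\ln(1+|D_j|)\le\sum_jN_0\ln(1+|D_j|/N_0)\le dL$. By Eqs. (9) and (10), the right sizes have probability at least $e^{-3d\Lambda}$.
2. Block $j$ has $\binom{N+|D_j|-1}{N}\le(e+|D_j|/N)^{2N}$ count vectors. By Eq. (10), the right counts have probability at least $e^{-2N\rho^2d}$.
3. The density of the shifted Gaussian law with respect to the standard one has second moment $\exp(\sum_pn_p\|u_p\|^2)\le e^{N|I|}$. By the Cauchy–Schwarz inequality, $\mathcal G$ has standard Gaussian measure at least $\frac14e^{-N\rho^2d}$.
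4. Each $F_i$ is linear in $|I|+1\le2d$ parameters, so the available sets form a class of VC dimension at most $2d$. By Sauer's lemma, their number is at most $\sum_{l\le2d}\binom kl\le\eta^{-2d}(1-\eta)^{-k}\le e^{2d\Lambda}$.
5. By Eq. (9), the right flips have probability at least $e^{-d\Lambda}$.

Multiplying these bounds and using $N\rho^2\le201\alpha^{-2}\Lambda$ proves the lemma. ∎

### B.2 Nets

Let $\bar g_h=\min(1,\max(0,g_h/\rho))$.

**Lemma 4.** *Let $Z$ be a finite list of examples with $W_Z(N_0)\le dL$, and let $\alpha,\epsilon\in(0,1]$. There is a set $\mathcal M$ of classifiers with*

$$\ln|\mathcal M|\le C\alpha^{-4}d\,\big(L+\ln(1/\epsilon)\big)$$

*such that every $h$ has some $h'\in\mathcal M$ with $|\bar g_h-\bar g_{h'}|\le\alpha$ on all but at most $\epsilon|Z|$ examples.*

*Proof.* Call two classifiers *far* if their functions $\bar g$ differ by more than $\alpha$ on more than $\epsilon|Z|$ examples. A maximal pairwise far family is a net of the required kind. It therefore suffices to bound the size $M\ge2$ of any finite pairwise far family.

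Draw $k=\lceil2\epsilon^{-1}\ln M\rceil\le4\epsilon^{-1}\ln M$ examples from $Z$ with replacement. Since $\binom M2e^{-\epsilon k}<1$, there is an outcome in which every pair differs by more than $\alpha$ on some drawn example. Fix it. Its chain complexity is at most that of $Z$.

For each integer $1\le l\le3/\alpha$, draw independently a set from Lemma 3 with $t=l\alpha\rho/3$ and with $\alpha/3$ in place of $\alpha$. For each $h$, all these sets satisfy Eq. (8) with probability at least $\exp(-C\alpha^{-3}d\Lambda)$.

These events are disjoint for distinct members of the family. Indeed, suppose $\bar g_{h'}(z)>\bar g_h(z)+\alpha$ at a drawn example, and take $l=1+\lceil3\bar g_h(z)/\alpha\rceil$. Then $l\le3/\alpha$, $g_h(z)\le(l-1)\alpha\rho/3$ and $g_{h'}(z)>(l+1)\alpha\rho/3$. The $l$-th set cannot satisfy Eq. (8) for both $h$ and $h'$.

Consequently, with $x=(\ln M)/d$ and $\kappa=C\alpha^{-3}\ge1$,

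$$x\le\kappa\big(L+\ln(1+4x/\epsilon)\big)\le\kappa\big(L+\ln(8\kappa/\epsilon)\big)+x/2.$$

Solving for $x$ proves the lemma. ∎

### B.3 The Bound for Fixed Parameters

**Lemma 5.** *Fix $\rho,r\in(0,1]$ and $K,u\ge1$. Put $L=\ln(e/r)$, $N_0=L/\rho^2$ and $\Gamma=K+u$. With probability at least $1-2e^{-u}$, either $W_{\mathbf s}(N_0)>K$, or every $h$ with $\hat R^\rho(h)\le r$ satisfies*

$$R(h)-\hat R^\rho(h)\le C\big(\sqrt{r\Gamma/n}+\Gamma/n\big).$$

*Proof.* Let $\Theta=C_1(\sqrt{nr\Gamma}+\Gamma)$ for a large constant $C_1$. We bound the probability that $W_{\mathbf s}(N_0)\le K$ and some $h$ with $\hat R^\rho(h)\le r$ has $nR(h)>n\hat R^\rho(h)+\Theta+1$.

*Step 1: symmetrization.* Let $S$ be the sample and $S'$ an independent copy. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence the probability in question is at most $2\Pr(\mathcal B)$, where $\mathcal B$ is the event that $W_S(N_0)\le K$ and some $h$ satisfies

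$$\#\{z\in S:g_h\le\rho\}\le nr,\qquad\#\{z\in S':g_h\le0\}-\#\{z\in S:g_h\le\rho\}>\Theta.\tag{11}$$

Fix the $n$ pairs $(z_i,z_i')$, and let $Z$ be the set of these $2n$ examples, distinguished by position. Let a uniform $\sigma\in\{0,1\}^n$ decide which member of each pair goes to $S=S_\sigma$. By exchangeability, it suffices to show that $\Pr_\sigma(\mathcal B)\le e^{-u}$.

*Step 2: from the observed matrix to the double sample.* Let $\mathcal E=\{\sigma:W_{S_\sigma}(N_0)\le K\}$. Since $\mathcal B\subseteq\mathcal E$, we may assume $\Pr(\mathcal E)>e^{-u}$. By (F1) and Jensen's inequality, $\mathbb E\chi\le3u$. So some $\sigma$ has $\chi(\sigma)+\chi(\mathbf 1-\sigma)\le6u$.

Since $Z=S_\sigma\cup S_{\mathbf 1-\sigma}$, there are four half-samples indexed by $\mathcal E$ whose union $Z_0$ omits at most $6u$ examples of $Z$. By Lemma 1(ii), $W_{Z_0}(N_0)\le4K$. Fix this set $Z_0$, which depends only on the pairs.

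*Step 3: approximating sets.* For $j\ge0$, let $\alpha_j=2^{-j-3}$ and $\epsilon_j=64^{-j}r$. Lemma 4 on $Z_0$, with $d=4K/L$, gives nets $\mathcal M_j$ for $(\alpha_j,\epsilon_j)$ with

$$\ln|\mathcal M_j|\le C\,16^j(j+1)K.$$

Given $h$, let $h_j\in\mathcal M_j$ approximate it. Call $z\in Z_0$ *$j$-regular* if $|\bar g_h(z)-\bar g_{h_j}(z)|\le\alpha_j$. Define subsets of $Z_0$ by $A_{-1}=\emptyset$ and

$$A_j=\big(A_{j-1}\cup\{\bar g_{h_j}\le3\alpha_j\}\big)\setminus\{\bar g_{h_j}\ge1-3\alpha_j\}.\tag{12}$$

The two level sets here are disjoint, because $3\alpha_j<1/2$.

Suppose $j\ge1$ and $z$ is both $j$-regular and $(j-1)$-regular. If $\bar g_{h_j}(z)\le3\alpha_j$, then $\bar g_{h_{j-1}}(z)\le4\alpha_j+\alpha_{j-1}=3\alpha_{j-1}$, so $z$ is already in $A_{j-1}$. Symmetrically, if $\bar g_{h_j}(z)\ge1-3\alpha_j$, then $z$ is already outside $A_{j-1}$. Therefore

$$|A_j\triangle A_{j-1}|\le2n(\epsilon_j+\epsilon_{j-1})=130\,nr\,64^{-j}\qquad(j\ge1).\tag{13}$$

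Choose $j^*$ with $2n\epsilon_{j^*}<1$. Every example of $Z_0$ is then $j^*$-regular, so

$$\{z\in Z_0:g_h\le0\}\subseteq A_{j^*}\subseteq\{z\in Z_0:g_h\le\rho\}.\tag{14}$$

*Step 4: chaining.* For $v:Z\to\{-1,0,1\}$, put $\Delta(v)=\sum_{z\in S'}v(z)-\sum_{z\in S}v(z)$. By Hoeffding's inequality, $\Delta(v)>2\sqrt{\lambda|\operatorname{supp}v|}$ has probability at most $e^{-\lambda}$.

The increment $v_j=\mathbf 1_{A_j}-\mathbf 1_{A_{j-1}}$ is determined by $h_0,\dots,h_j$. Put

$$\lambda_j=u+j+1+\sum_{i\le j}\ln|\mathcal M_i|\le C\,16^j(j+1)\Gamma.$$

By a union bound, with probability at least $1-e^{-u}$ we have $\Delta(v_j)\le2\sqrt{\lambda_j|\operatorname{supp}v_j|}$ for all $h$ and $j$. On this event, Eq. (13) gives

$$\sum_{j=1}^{j^*}\Delta(v_j)\le C\sqrt{nr\Gamma}\sum_{j\ge1}2^{-j}\sqrt{j+1}\le C\sqrt{nr\Gamma}.$$

Suppose $h$ meets the first condition in Eq. (11). Every $0$-regular member of $A_0$ has $g_h\le\rho$, so $|A_0\cap S|\le3nr$. Hence $|A_0|=2|A_0\cap S|+\Delta(v_0)\le6nr+\Delta(v_0)$, and

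$$\Delta(v_0)\le2\sqrt{\lambda_0(6nr+\Delta(v_0))}.$$

This implies $\Delta(v_0)\le4\lambda_0+\sqrt{24\lambda_0nr}$.

By Eq. (14), the difference of counts in Eq. (11) is at most $6u+\Delta(\mathbf 1_{A_{j^*}})=6u+\sum_{j=0}^{j^*}\Delta(v_j)$. This is at most $\Theta$ when $C_1$ is large enough, so $\mathcal B$ does not occur. ∎

### B.4 Uniformity in the Parameters

Apply Lemma 5 for all integers $i,j,l\ge0$, with margin $2^{-i}$, $K=2^j$, level $2^{-l}$ and $u=\ln(1/\delta)+3+i+j+l$. The total failure probability is at most $2e^{-3}(1-e^{-1})^{-3}\delta<\delta$.

Given $h,\rho,r$ as in Theorem 1, choose $\rho'=2^{-i}\in(\rho/2,\rho]$ and $r'=2^{-l}\in[r,2r)$. Then $\hat R^{\rho'}(h)\le\hat R^\rho(h)\le r'$. Put $N'=\ln(e/r')/\rho'^2$, and choose $K=2^j\in[W_{\mathbf s}(N'),2W_{\mathbf s}(N'))$.

By Lemma 1(i), $K\le8W_{\mathbf s}(\rho^{-2}\ln(e/r))$. By Lemma 1(iii), $K\ge N'=4^i(1+l\ln2)$, so $i+j+l\le4K$. Thus $K+u\le C\Psi_{\mathbf s}(r)$, and Lemma 5 gives Eq. (6). ∎

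## C Proof of Theorem 2

Throughout, $\rho\le1/100$ and $U\ge2$ is an integer. A *cell* is a copy of $\{0,1,\dots,U\}$. A *selection* is a set containing at most one point from each cell, and never the point $0$.

### C.1 One Block

**Lemma 6.** *Let $D$ be a nonempty set of channels and let $N_U=\rho^{-2}\ln U$. There are $J_D\ge c\rho^{-2}\ln(e+|D|/N_U)$ cells, and feature maps $(\phi_p)_{p\in D}$ of norm at most 1 on their union, with the following property. For every selection $E$, some weights with $\sum_{p\in D}\|\boldsymbol\omega_p\|\le1$ give a score at most $-3\rho$ on $E$ and at least $3\rho$ elsewhere.*

*Proof.* Let $\ell=\lceil16\ln U\rceil$. Two random vectors in $\{\pm1\}^\ell$ have inner product above $\ell/2$ with probability at most $e^{-\ell/8}\le U^{-2}$. Since $\binom{U+1}2<U^2$, there are $c_0,\dots,c_U\in\{\pm1\}^\ell$ with pairwise inner products at most $\ell/2$. Put $\psi_v=(c_v,\mathbf 1)\in\{\pm1\}^{2\ell}$.

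To a cell with selected point $v$, assign $\xi=(-c_v,\frac34\mathbf 1)$. To a cell with no selected point, assign $\xi=(\mathbf 0,\frac34\mathbf 1)$. Then $\langle\xi,\psi_{v'}\rangle/(2\ell)$ equals $-1/8$ if $v'$ is selected, and is at least $1/8$ otherwise. It therefore suffices to realize, for arbitrary vectors $\xi_\kappa\in[-1,1]^{2\ell}$, the score

$$24\rho\,\frac{\langle\xi_\kappa,\psi_v\rangle}{2\ell}\qquad\text{at point }v\text{ of cell }\kappa.\tag{15}$$

Let $Q=\lfloor(96\rho)^{-2}\rfloor\ge1$ and $P=128Q\ell$. Then $Q\ge c\rho^{-2}$, $24\rho\sqrt Q\le1/4$ and $P\le N_U$.

*Case $|D|<2P$.* Use $Q$ cells and one channel, with $\phi(\kappa,v)=e_\kappa\otimes\psi_v/\sqrt{2\ell}$. The other channels have zero features. The weight $24\rho\sum_\kappa e_\kappa\otimes\xi_\kappa/\sqrt{2\ell}$ has norm at most $1/4$ and gives Eq. (15). The number of cells suffices because $|D|/N_U<2$.

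*Case $|D|\ge2P$.* Let $H$ be a $Q\times64Q$ matrix of independent random signs, with columns $H_i$. For a unit vector $x$, Khintchine's inequality gives $\mathbb E|\langle H_i,x\rangle|\ge1/\sqrt3$. By symmetrization and contraction,

$$\mathbb E\sup_{\|x\|_2=1}\Big(\mathbb E|\langle H_1,x\rangle|-\frac{\|H^\top x\|_1}{64Q}\Big)\le\frac{2}{64Q}\,\mathbb E\Big\|\sum_iH_i\Big\|_2\le\frac14.$$

So we can fix $H$ with $\|H^\top x\|_1/(64Q)\ge\|x\|_2/4$ for all $x$. Comparing support functions, the set $\{Hw/(64Q):\|w\|_\infty\le1\}$ contains the Euclidean ball of radius $1/4$. It therefore contains the cube $[-24\rho,24\rho]^Q$.

Let $G=\lfloor\log_2(|D|/P)\rfloor\ge1$, and index the cells by $(k,q)\in[G]\times[Q]$. Their number is $GQ\ge c\rho^{-2}\ln(e+|D|/N_U)$. Use $P2^G\le|D|$ scalar channels, indexed by $(i,l,\sigma)\in[64Q]\times[2\ell]\times\{\pm1\}^G$, with

$$\phi_{i,l,\sigma}(k,q,v)=\sigma_k\,H_{qi}\,\psi_v(l).$$

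The other channels have zero features. For each $(k,l)$, choose $w^{k,l}\in[-1,1]^{64Q}$ with $(Hw^{k,l})_q/(64Q)=24\rho\,\xi_{k,q}(l)$ for all $q$. Set

$$\omega_{i,l,\sigma}=\frac1P\prod_{k=1}^G\frac{1+\sigma_kw_i^{k,l}}2.$$

These weights are nonnegative and sum to 1. Summing over $\sigma$ first, the score at $(k,q,v)$ is $P^{-1}\sum_{i,l}w_i^{k,l}H_{qi}\psi_v(l)$, which equals Eq. (15). ∎

### C.2 Combining the Blocks

Take a chain $s_1,\dots,s_T$ attaining $W_{\mathcal S}(N_U)$, and apply Lemma 6 to each block $D_j$, obtaining $J_j$ cells. Their total number $J$ satisfies

$$J\ln U\ge c\,W_{\mathcal S}(\rho^{-2}\ln U).\tag{16}$$

For $0<\nu\le1/(JU)$, define a distribution as follows. The input is $\mathbf x=(x_1,\dots,x_T)$, with independent coordinates. The coordinate $x_j$ lies in a uniformly random cell of block $j$. Within that cell, it takes each value $1,\dots,U$ with probability $J\nu$, and the value $0$ otherwise. Channels in $D_j$ read $x_j$, and channels outside the chain have zero features. The label is $+1$. Independently, the pattern is $s_j$ with probability $J_j/J$. (Multiplying the label and all features by one random sign would balance the classes without changing any margin below.)

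The *location* of an example with pattern $s_j$ is $x_j$. Each nonzero point of each cell is the location with probability exactly $\nu$.

Given a selection $E$, take the weights from Lemma 6 and multiply those of block $j$ by $\lambda^j$, where $\lambda=1+1/\rho$. Call this classifier $h_E$, with $b=0$. On pattern $s_j$, block $j$ is fully observed and all later blocks are absent. The earlier blocks have total weight at most $\sum_{l<j}\lambda^l\le\rho\lambda^j$. So the denominator is at most $(1+\rho)\lambda^j$, while the score has absolute value at least $2\rho\lambda^j$ and the sign prescribed by $E$. Thus

$$g_{h_E}<-\rho\ \text{ at locations in }E,\qquad g_{h_E}>\rho\ \text{ at all other locations}.\tag{17}$$

In particular, $R(h_E)=|E|\nu$, and $n\hat R^\rho(h_E)$ is the number of training examples located in $E$.

### C.3 Choosing the Errors

Write $\Psi=\Psi_{\mathcal S}(r)$ and $W=\Psi-\ln(1/\delta)\ge1$. Since $r\ge r^*$, we have $\Psi\le nr$, with equality when $\tau\le r^*$. A gap of at least $cr$ therefore suffices for Eq. (7).

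Suppose first that $\ln(1/\delta)\le27W$. Take $U=\lceil e^{54}/r\rceil$. Then $cr\le1/U\le r$ and $\ln U\ge\ln(e/r)$, so Eq. (16) gives $J\ln U\ge c\Psi$.

In each of the next two cases we fix a threshold, and call a nonzero point *light* if its count in the sample is at most that threshold. Each nonzero point will be light with probability at least $U^{-1/2}$. By (F3), a cell then has no light point with probability at most $e^{-\sqrt U}\le1/4$. By Markov's inequality, with probability at least $1/2\ge\delta$ there is a selection $E$ of at least $J/2$ light points.

*Case 1: $\tau>r^*$ and $n\ge JU\ln U$.* Take $\nu=1/(JU)$, $\epsilon^2=\ln U/(18n\nu)$ and threshold $(1-\epsilon)n\nu$. Since $\epsilon^2\le1/18$ and $\epsilon^2n\nu\ge3$, (F2) gives the required probability $U^{-1/2}$. Then $\hat R^\rho(h_E)\le J\nu=1/U\le r=\tau$, and

$$R(h_E)-\hat R^\rho(h_E)\ge\frac{J\epsilon\nu}2=\frac12\sqrt{\frac{J\ln U}{18nU}}\ge c\sqrt{\frac{r\Psi}n}.$$

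*Case 2: $\tau\le r^*$ or $n<JU\ln U$.* Take $\nu=\min\{1/(JU),\ \ln U/(4n)\}$ and threshold $0$. A point is light with probability $(1-\nu)^n\ge e^{-2n\nu}\ge U^{-1/2}$. Then $\hat R^\rho(h_E)=0$, and

$$R(h_E)\ge\frac12\min\Big\{\frac1U,\frac{J\ln U}{4n}\Big\}\ge cr.$$

For the last step, the second entry of the minimum is at least $c\Psi/n=cr$ if $\tau\le r^*$, and at least $1/(4U)$ if $n<JU\ln U$.

It remains to treat $\ln(1/\delta)>27W$. Then $\ln(1/\delta)\ge\max(27,\Psi/2)$. Use one pattern, label $+1$, and one observed scalar channel that equals $-1$ with probability $\nu$ and $+1$ otherwise. Let $h$ put weight 1 on this channel and weight 0 elsewhere, so that $R(h)=\nu$.

- If $\tau>r^*$, take $\nu=r/2$ and $\epsilon^2=\ln(1/\delta)/(9n\nu)\le2/9$. By (F2), with probability at least $\delta$ we have $\hat R^\rho(h)\le(1-\epsilon)\nu\le\tau$. The gap is at least $\epsilon\nu\ge c\sqrt{r\Psi/n}$.
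- If $\tau\le r^*$, take $\nu=\ln(1/\delta)/(2n)\in[r/4,r/2]$. With probability $(1-\nu)^n\ge\delta$ we have $\hat R^\rho(h)=0$. The gap is at least $r/4$.

This proves Theorem 2. ∎

**Remark (arbitrary algorithms).** Take $U=2$ and one example located at point 1 of each cell. By Eq. (17), every labeling of these $J$ examples is realized with sample-based margin above $\rho$. By Eq. (16) and Lemma 1(i), $J\ge cW_{\mathcal S}(\rho^{-2})$. Learning all labelings of $J$ points to error $\varepsilon\le1/8$ with confidence $0.99$, under every distribution on them, requires at least $(J-1)/(32\varepsilon)$ samples [24]. Hence no learning algorithm avoids the chain complexity, whether or not it imputes the absent channels.
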